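# THE DUALITY MAJORANT HAS THE OPTIMAL ORDER AMONG TAME A POSTERIORI ESTIMATORS FOR THE PLANAR α-LAPLACIAN, α > 2

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how closely a guaranteed a posteriori bound can follow the $W^{1,\alpha}$ error $\|e\|$ of linear finite elements for the functional

$$\int_\Omega\Big(\tfrac1\alpha|\nabla w|^\alpha-\sigma\cdot\nabla w\Big)dx,$$

where $\alpha>2$, $\Omega$ is a simply connected polygon and $\sigma$ is piecewise constant. On shape-regular meshes and for bounded data, Repin's duality majorant lies between $\|e\|$ and $C\|e\|^{2/\alpha}$. We prove that, on the square, no estimator definable in an o-minimal structure achieves a larger exponent, even with mesh-dependent constants. This class contains all local and global procedures built from powers, exponentials, logarithms and exactly solved finite-dimensional problems, provided that their size is bounded in terms of the number of elements. The meshes in the proof have a bounded number of elements but may have small angles. For semialgebraic estimators, meshes with a fixed minimal angle suffice. For $\alpha>4$, two-sided semialgebraic estimators are also impossible for piecewise constant volume loads and affine boundary values on a suitable nonconvex polygon.

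*Key words and phrases.* A posteriori error estimates, duality theory, $p$-Laplacian, lower bounds, o-minimal structures.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon, let $\alpha>2$, and let $V=W_0^{1,\alpha}(\Omega)$ carry the norm $\|w\|_V=\|\nabla w\|_{L^\alpha}$. We consider the problem of finding $u\in V$ such that

$$J(u)=\inf_{w\in V}J(w),\qquad J(w):=\int_\Omega\Big(\tfrac1\alpha|\nabla w|^\alpha-\sigma\cdot\nabla w\Big)dx. \tag{1.1}$$

Let $v$ approximate $u$, and put $e=u-v$. Repin [18] requires of a computable majorant $\mathcal M$ that it bound $\|e\|_V$ from above and tend to zero with it. He derives majorants for uniformly convex functionals by duality, and the power growth functional is his Example 2. The quantitative form of his two requirements, for bounded data, is

$$\|e\|_V\le\mathcal M\le C\|e\|_V^{\gamma}. \tag{1.2}$$

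We call $\gamma$ the *order*. Order one means that $\mathcal M$ is reliable and efficient. Our question is how large $\gamma$ can be.

Earlier work bearing on this question is of three kinds.

- (A) *Estimates in the norm of $V$.* Residual estimates for the $\alpha$-Laplacian [2, 5, 20] have different powers in the upper and lower bounds. By contrast, two-sided $W^{1,p}$ estimates are available for the linear Poisson equation under suitable hypotheses [12].
- (B) *Estimates in other measures.* The mismatch disappears, up to data oscillation, if the norm is replaced by a solution-dependent quasi-norm [6, 8, 17]. Duality gaps are efficient in this sense as well [3, 13]. These results do not decide whether a better estimator could remove the mismatch in the norm itself.
- (C) *Impossibility results.* Kreuzer and Veeser [15] point out the obstruction caused by finite information on a general load. Li [16] shows that estimators of finite range cannot be robust in the contrast for linear interface problems. In both cases the estimator lacks information.

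In this paper the estimator knows all the data, which form a finite list of numbers, and it may use them globally. We require only that it be *tame* (Definition 1). For example, it may solve the nonlinear discrete primal and dual problems exactly after any prescribed number of refinements.

For linear elements and piecewise constant $\sigma$, we show that the duality majorant has order $2/\alpha$ (Theorem 2.1). The main result, Theorem 4.1, says that no tame estimator has a higher order on all triangulations of the square. For semialgebraic estimators this remains true under a fixed minimal angle condition. Thus, within these classes, the mismatch in (A) cannot be removed, and duality reduces it as far as possible. To our knowledge, no such bound was known even for local estimators.

The mechanism is as follows. Perturb by $O(\delta)$ a load for which $v$ is exact, keeping $v$ the Galerkin solution. Suitably tuned perturbations produce an error $O(\delta)$. Those that excite a certain singularity of the linearized problem produce an error of nearly $\delta^{2/\alpha}$. An estimator of higher order must separate the two cases, and therefore determines the intensity factor of that singularity exactly. We construct a spiral singularity whose intensity factor changes sign infinitely often along an algebraic family of data. No tame function does so.

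Section 2 contains the definitions and the upper bound. Section 3 gives a general scheme for lower bounds, and Section 4 applies it to two examples. In Section 5 we discuss the consequences for the usual methods.

## 2. THE ORDER OF THE DUALITY MAJORANT

**2.1. Preliminaries.** We write $\|\cdot\|_p$ for the $L^p$ norm and $p^*=p/(p-1)$. Set

$$g(\xi)=\tfrac1\alpha|\xi|^\alpha,\qquad g^*(y)=\tfrac1{\alpha^*}|y|^{\alpha^*},\qquad D(\xi,y)=g(\xi)+g^*(y)-y\cdot\xi .$$

For $1<p<\infty$, the map $S_p(\xi)=|\xi|^{p-2}\xi$ satisfies the standard inequalities

$$\begin{aligned}|S_p(\xi+\tau)-S_p(\xi)|&\le C(|\xi|+|\tau|)^{p-2}|\tau|,\\ (S_p(\xi+\tau)-S_p(\xi))\cdot\tau&\ge c(|\xi|+|\tau|)^{p-2}|\tau|^2.\end{aligned}\tag{2.1}$$

The first one with $p=\alpha^*$, together with the convexity of $g^*$, gives

$$D(\xi,g'(\xi)+\tau)\le C\min\{|\xi|^{2-\alpha}|\tau|^2,\ |\tau|^{\alpha^*}\}. \tag{2.2}$$

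Let $Q_\sigma$ be the set of $y\in L^{\alpha^*}(\Omega,\mathbb R^2)$ with $\operatorname{div}(y-\sigma)=0$. The duality estimate [18, (3.8)] reads

$$\|w-u\|_V^\alpha\le\alpha2^{\alpha-1}\int_\Omega D(\nabla w,y)\,dx\qquad\forall w\in u+V,\ y\in Q_\sigma. \tag{2.3}$$

Indeed, Clarkson's inequality bounds the left side by $\alpha2^{\alpha-1}(J(w)-J(u))$, and $J(w)-J(u)=\int (D(\nabla w,y)-D(\nabla u,y))\,dx$ with $D\ge0$. This argument also covers nonzero boundary values.

For a conforming triangulation $\mathcal T$, let $P_0(\mathcal T)$ and $P_1(\mathcal T)$ be the spaces of piecewise constant and of continuous piecewise affine functions. An *instance* is a triple $(\mathcal T,\sigma,v)$ with $\sigma\in P_0(\mathcal T)^2$ and $v\in P_1(\mathcal T)\cap V$. It is a *Galerkin instance* if $v$ minimizes $J$ over $P_1(\mathcal T)\cap V$. Using a stream function as in [18, (4.9)], we define the duality majorant by

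$$\mathcal M(\mathcal T,\sigma,v)^\alpha:=\alpha2^{\alpha-1}\min_{\theta_h\in P_1(\mathcal T)}\int_\Omega D(\nabla v,\sigma+\operatorname{curl}\theta_h)\,dx. \tag{2.4}$$

**2.2. Tame estimators.** An *o-minimal structure* [10] is a collection of subsets of the spaces $\mathbb R^n$, called *definable*, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Any set described from definable sets by finitely many quantifiers over real variables is definable.

The semialgebraic sets form such a structure. A larger one is $\mathbb R_{\rm an,exp}$ [11], in which $\exp$, $\log$ and all real powers are definable. So are convergent parameter integrals of semialgebraic functions [7].

Once the connectivity of $\mathcal T$ is fixed, an instance is a finite vector consisting of the vertex coordinates and the values of $\sigma$ and $v$.

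**Definition 1.** An *estimator* is a real function $\eta$ on a set of instances that includes all Galerkin instances. It is *tame* if there is an o-minimal structure in which its restriction to each connectivity is definable. It is *semialgebraic* if these restrictions are semialgebraic.

Consider any procedure whose steps are arithmetic operations, comparisons, evaluations of functions definable in $\mathbb R_{\rm an,exp}$, or exact solutions of uniquely solvable equations and minimization problems built from such functions. If the number and size of the steps are bounded in terms of the number of elements, the procedure is tame. Arbitrary real constants are allowed. In particular, $\mathcal M$ is tame, and it is semialgebraic for rational $\alpha$.

**Definition 2.** An estimator $\eta$ has *order $\gamma$* on a family of triangulations if, for each $\mathcal T$ in the family and each $v$, there is $C=C(\mathcal T,v)$ such that

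$$C^{-1}\|e\|_V\le\eta(\mathcal T,\sigma,v)\le C\|e\|_V^\gamma \tag{2.5}$$

for all Galerkin instances $(\mathcal T,\sigma,v)$ with $\|e\|_V\le1$.

This asks much less than (1.2), which strengthens the negative results below.

**2.3. The upper bound.** For volume loads, the order $2/\alpha$ can be read off, up to oscillation, from the quasi-norm estimates in [3, 8]. Our loads have densities on the edges, so $|\nabla v|$ may vary strongly around a vertex although the error is small. We therefore give a proof. The choice of nodal values in it follows a device from linear interface problems [4].

**Theorem 2.1.** *For every instance,*

$$\|e\|_V\le\mathcal M(\mathcal T,\sigma,v)\le C\|e\|_V^{2/\alpha}\big(\|v\|_V+\|e\|_V\big)^{1-2/\alpha}, \tag{2.6}$$

*where $C$ depends only on $\alpha$ and the minimal angle of $\mathcal T$.*

*Proof.* The left inequality follows from (2.3). Since $\Omega$ is simply connected, $g'(\nabla u)-\sigma=\operatorname{curl}\theta$ with $\theta\in W^{1,\alpha^*}(\Omega)$. Put $e^*=g'(\nabla u)-g'(\nabla v)$. By (2.1),

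$$|e^*|\le C\big(|\nabla v|^{\alpha-2}|\nabla e|+|\nabla e|^{\alpha-1}\big). \tag{2.7}$$

For $T\in\mathcal T$, let $\ell_T$ be the affine function such that $\operatorname{curl}\ell_T=g'(\nabla v)-\sigma$ on $T$ and $\theta_T:=\theta-\ell_T$ has mean zero on $T$. Then $|\nabla\theta_T|=|e^*|$ on $T$.

Let $m_T$ be the value of $|\nabla v|$ on $T$. For a vertex $z$ with patch $\omega_z$ of diameter $h_z$, set

$$s_z=\Big(\frac1{|\omega_z|}\int_{\omega_z}|\nabla e|^\alpha dx\Big)^{1/\alpha},\qquad M_z=s_z+\max_{T\ni z}m_T,$$

and let $T_z$ minimize $m_T$ among the triangles containing $z$. We claim that

$$|\ell_T(z)-\ell_{T_z}(z)|\le Ch_zs_z\big((m_T+s_z)M_z\big)^{(\alpha-2)/2}\qquad\forall T\ni z. \tag{2.8}$$

This is clear if $s_z=0$. Otherwise we scale so that $z=0$ and $h_z=1$, and write $s,M,\omega$ without the index. Let $k=1-2/\alpha$ and $0<r\le1$, and let $a_T$ be the mean of $\theta_T$ over $rT$. The embedding $W^{1,\alpha^*}\subset L^{2/k}$, Hölder's inequality and (2.7) give

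$$|a_T|\le Cr^{-k}\|e^*\|_{L^{\alpha^*}(T)}\le Cr^{-k}(m_T+s)^{\alpha-2}s,$$

$$r^{-1}\|e^*\|_{L^1(r\omega)}\le CB(r),\qquad B(r):=r^kM^{\alpha-2}s+r^{-k}s^{\alpha-1}.$$

Let $T$ and $T'$ share an edge $E\ni0$. On $E$, the affine function $j=\ell_T-\ell_{T'}$ equals $\theta_{T'}-\theta_T$. By the trace and Poincaré inequalities on $rT$ and $rT'$, its mean over $rE$ differs from $a_{T'}-a_T$ by at most $CB(r)$. The same inequalities on $T$ and $T'$ give $\|j\|_{L^1(E)}\le CM^{\alpha-2}s$. This bounds the slope of $j$, so $j(0)$ differs from the mean over $rE$ by at most $CrM^{\alpha-2}s\le CB(r)$.

Summing along a chain of adjacent triangles from $T$ to $T_z$, and using $m_{T_z}\le m_T$, we obtain

$$|\ell_T(0)-\ell_{T_z}(0)|\le|a_T|+|a_{T_z}|+CB(r)\le Cs\big(r^kM^{\alpha-2}+r^{-k}(m_T+s)^{\alpha-2}\big).$$

The choice $r^k=((m_T+s)/M)^{(\alpha-2)/2}$ proves (2.8).

Define $\theta_h\in P_1(\mathcal T)$ by $\theta_h(z)=\ell_{T_z}(z)$. On $T$ we have $\sigma+\operatorname{curl}\theta_h=g'(\nabla v)+\tau$ with $\tau=\operatorname{curl}(\theta_h-\ell_T)$. By (2.8),

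$$|\tau|\le Cs_z\big((m_T+s_z)M_z\big)^{(\alpha-2)/2}$$

for some vertex $z$ of $T$. If $m_T\ge s_z$, the first bound in (2.2) gives $D\le Cs_z^2M_z^{\alpha-2}$ on $T$. If $m_T<s_z$, the second gives

$$D\le CM_z^\alpha(s_z/M_z)^{\alpha\alpha^*/2}\le Cs_z^2M_z^{\alpha-2},$$

because $\alpha\alpha^*\ge4$. Hence $\mathcal M^\alpha\le C\sum_z|\omega_z|s_z^2M_z^{\alpha-2}$, and Hölder's inequality yields (2.6). □

## 3. A GENERAL SCHEME FOR LOWER BOUNDS

**3.1. The linearized problem.** Fix a triangulation $\mathcal T_0$ and a function $v\in P_1(\mathcal T_0)$ whose gradient is nonzero on every triangle. In this section $v$ need not vanish on $\partial\Omega$, and constants may depend on $v$. Put

$$A=g''(\nabla v),\qquad Lw=-\operatorname{div}(A\nabla w),\qquad R(\xi)=g'(\nabla v+\xi)-g'(\nabla v)-A\xi .$$

The matrix $A$ is symmetric, positive definite and piecewise constant. For a bounded field $H$, let $u$ minimize $J$ over $v+V$ with $\sigma=g'(\nabla v)+H$, and write $e(H)=u-v$.

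**Lemma 3.1.** *There is $q\ge\alpha$ such that $L:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is injective and has closed range of finite codimension.*

*Proof.* We use Kondrat'ev's method [14]. Injectivity follows from coercivity. For $H\in L^q$, let $w\in H_0^1(\Omega)$ solve $Lw=-\operatorname{div}H$. It suffices to show that $\nabla w\in L^q$ whenever $H$ satisfies finitely many linear conditions, because a bounded operator whose range has finite codimension has closed range.

Away from the vertices of $\mathcal T_0$, the local Calderón–Zygmund estimates hold for all $2\le q<\infty$. At an interior edge, a linear change of variables on each side that fixes the edge makes $A$ scalar there, and odd and weighted even reflections then reduce the problem to Poisson's equation.

Place a vertex at the origin. Set $k=1-2/q$, $U_i=\Omega\cap\{2^{-i-1}\le|x|<2^{-i}\}$ and $U_i'=U_{i-1}\cup U_i\cup U_{i+1}$. By scaling, for large $i$,

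$$\|\nabla w\|_{L^q(U_i)}\le C\big(2^{ik}\|\nabla w\|_{L^2(U_i')}+\|H\|_{L^q(U_i')}\big). \tag{3.1}$$

Let $\mathcal C$ be the plane or the sector that coincides with $\Omega$ near the origin, and extend $A$ to $\mathcal C$ by homogeneity. Let $E_b$ be the completion of $C_c^\infty(\mathcal C\setminus\{0\})$ in the norm $\|r^{-b}\nabla w\|_2+\|r^{-b-1}w\|_2$, where $r=|x|$. The Mellin transform turns $L$ into the forms

$$\int A\,(\mu\Phi,\Phi')\cdot(-\mu\overline\Psi,\overline\Psi')\,d\phi,\qquad\mu\in\mathbb C,$$

where $A$ is written in the polar frame. They define an analytic family of Fredholm operators. For bounded $\operatorname{Re}\mu$ and large $|\operatorname{Im}\mu|$, they are uniformly coercive with respect to $\|\Phi'\|_2^2+|\mu|^2\|\Phi\|_2^2$. So the inverse is meromorphic, with finitely many poles in each vertical strip, all of finite rank. Let $\Sigma$ be the set of real parts of the poles. Plancherel's theorem and the residue theorem give the two standard facts:

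- (i) $L:E_b\to E_{-b}^*$ is an isomorphism for $b\notin\Sigma$.
- (ii) The solutions for two weights $b,b'\notin\Sigma$ and the same right side differ by an element of a fixed finite-dimensional space. This space is trivial if no point of $\Sigma$ lies between $b$ and $b'$.

Choose $q\ge\alpha$ and $\epsilon>0$ so that $[k-\epsilon,k+\epsilon]$ misses $\Sigma$ for every vertex. Let $\chi$ be a cutoff equal to one near the origin. Then $L(\chi w)=f_0-\sum_j\operatorname{div}H_j$, where $H_j=\chi H\mathbf 1_{U_j}$ and $f_0\in H^{-1}$ is supported in an annulus. By (i) and (ii), the equation $Lw_j=-\operatorname{div}H_j$ has the same solution in $E_{k-\epsilon}$ and $E_{k+\epsilon}$. Therefore

$$2^{ik}\|\nabla w_j\|_{L^2(U_i)}\le C2^{-\epsilon|i-j|}\,2^{jk}\|H_j\|_2\le C2^{-\epsilon|i-j|}\|H_j\|_q .$$

For the solution with right side $f_0$, the left side is $O(2^{-\epsilon i})$. The sum of all these solutions is the solution $\tilde w\in E_{k-\epsilon}$ of $L\tilde w=L(\chi w)$. By Young's convolution inequality, the numbers $2^{ik}\|\nabla\tilde w\|_{L^2(U_i)}$, for large $i$, form a sequence in $\ell^q$.

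Finally, $\chi w\in E_b$ for every $b<0$, since $w$ lies in all $L^p$ with $p<\infty$. By (ii), the linear map $H\mapsto\chi w-\tilde w$ has finite rank. On its kernel, (3.1) shows that $\nabla w\in L^q$ near the vertex. There are finitely many vertices, so the lemma follows. □

Fix this $q$. The annihilator of the range is the finite-dimensional space

$$\mathcal Z=\{\zeta\in W_0^{1,q^*}(\Omega)\mid L\zeta=0\},\qquad m:=\dim\mathcal Z .$$

Its nonzero elements have infinite Dirichlet integral, like the solutions found by Serrin [19].

We call bounded fields $G_1,\dots,G_m$ a *complete system* if the functionals $\zeta\mapsto\int G_j\cdot\nabla\zeta\,dx$ form a basis of $\mathcal Z^*$. Fix such a system and write $t\cdot G=\sum t_jG_j$. For each $H\in L^q$ there is a unique $t(H)\in\mathbb R^m$ such that

$$\int_\Omega(H-t(H)\cdot G)\cdot\nabla\zeta\,dx=0\qquad\forall\zeta\in\mathcal Z. \tag{3.2}$$

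Hence there is a unique $SH\in W_0^{1,q}(\Omega)$ with $L(SH)=-\operatorname{div}(H-t(H)\cdot G)$. Both $t(\cdot)$ and $S$ are bounded linear maps.

**3.2. Loads with small and large errors.** The first lemma uses the duality estimate itself to verify an approximate solution.

**Lemma 3.2.** *Let $H\in L^\infty$ and $\epsilon>0$. There is $C$ such that, for every $\delta>0$, some $t\in\mathbb R^m$ satisfies*

$$|t-t(H)|<\epsilon,\qquad\|e(\delta(H-t\cdot G))\|_V\le C\delta .$$

*Proof.* Let $R_r$ be the composition of $R$ with the projection onto the disc $|\xi|\le r$. For small $r$, its Lipschitz constant is at most $Cr$, and $R_r(0)=0$. Then $w\mapsto S(\delta H-R_r(\nabla w))$ is a contraction of $W_0^{1,q}(\Omega)$ with factor at most $1/2$. Its fixed point satisfies $\|\nabla w\|_q\le C_0\delta$, where $C_0$ does not depend on $r$ or $\delta$.

Put $t=t(H-\delta^{-1}R_r(\nabla w))$. Then $|t-t(H)|\le Cr$, and we fix $r$ so that this is less than $\epsilon$. By the definition of $S$, the field

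$$y=g'(\nabla v)+A\nabla w+R_r(\nabla w)$$

belongs to $Q_\sigma$ for $\sigma=g'(\nabla v)+\delta(H-t\cdot G)$.

Where $|\nabla w|\le r$, we have $y=g'(\nabla v+\nabla w)$, so $D(\nabla v+\nabla w,y)=0$. Elsewhere,

$$D(\nabla v+\nabla w,y)\le C(1+|\nabla w|)^\alpha\le C_r|\nabla w|^\alpha .$$

Now (2.3) gives $\|v+w-u\|_V\le C\|w\|_V$. Since $q\ge\alpha$, it follows that $\|u-v\|_V\le C\delta$. □

**Assumption.** For the rest of this section, $\zeta$ is a fixed element of $\mathcal Z\cap W_0^{1,\nu}(\Omega)$, where $\alpha^*<\nu<2$. We set

$$\beta:=2-\nu/\alpha^*\in(2/\alpha,1). \tag{3.3}$$

**Lemma 3.3.** *Let $H$ range over a bounded subset of $L^\infty$ on which $|\int H\cdot\nabla\zeta\,dx|\ge\kappa_0>0$. Then, uniformly in $H$ and for all small $\delta>0$,*

$$c\,\delta^\beta\le\|e(\delta H)\|_V\le C\delta^{2/\alpha}.$$

*Proof.* The function $e=e(\delta H)$ satisfies

$$\int_\Omega(A\nabla e+R(\nabla e))\cdot\nabla w\,dx=\delta\int_\Omega H\cdot\nabla w\,dx\qquad\forall w\in V. \tag{3.4}$$

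Take $w=e$. Since $|\nabla v|$ is bounded below, (2.1) gives $\int(|\nabla e|^2+|\nabla e|^\alpha)\,dx\le C\delta^2$. This proves the upper bound. As $|R(\xi)|\le C(|\xi|^2+|\xi|^\alpha)$, it also gives $\|R(\nabla e)\|_1\le C\delta^2$.

By the Lipschitz truncation theorem [1, 9], for each $\mu>0$ there is a Lipschitz function $\zeta_\mu$ that vanishes on $\partial\Omega$ and satisfies

$$\|\nabla\zeta_\mu\|_\infty\le C\mu,\qquad|\{\zeta_\mu\ne\zeta\}|\le C\mu^{-\nu}.$$

Hölder's inequality yields $\|\nabla(\zeta-\zeta_\mu)\|_{\alpha^*}\le C\mu^{\beta-1}$. Moreover, $\int A\nabla e\cdot\nabla\zeta\,dx=0$, because $L\zeta=0$, $\nabla\zeta\in L^{\alpha^*}$ and $e\in V$. So (3.4) with $w=\zeta_\mu$ becomes

$$\delta\int_\Omega H\cdot\nabla\zeta\,dx=\int_\Omega(\delta H-A\nabla e)\cdot\nabla(\zeta-\zeta_\mu)\,dx+\int_\Omega R(\nabla e)\cdot\nabla\zeta_\mu\,dx .$$

Consequently,

$$\delta\kappa_0\le C_1(\delta+\|e\|_V)\mu^{\beta-1}+C_1\delta^2\mu .$$

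For $\mu=\kappa_0/(2C_1\delta)$ we obtain $\delta+\|e\|_V\ge c\delta^\beta$. Since $\beta<1$, the lower bound follows. □

The two lemmas show that an estimator of order greater than $\beta$ contains exact information on $\zeta$.

**Theorem 3.1.** *Let $H_\rho$ be bounded fields indexed by $\rho$ in an interval $I$, and let $\gamma>\beta$. Let $E:I\times\mathbb R^m\times(0,1)\to\mathbb R$ be definable in an o-minimal structure. Suppose that for each $\rho$ there is $C$ such that the errors $e=e(\delta(H_\rho-t\cdot G))$ satisfy*

$$C^{-1}\|e\|_V\le E(\rho,t,\delta)\le C\|e\|_V^\gamma\qquad\text{whenever }\|e\|_V\le1 .$$

*Then the function $\kappa(\rho):=\int_\Omega H_\rho\cdot\nabla\zeta\,dx$ is definable on $I$ in the same structure.*

*Proof.* Choose a rational $b\in(\beta,\gamma)$. The set

$$X=\big\{(\rho,t)\ \big|\ \forall\epsilon\in(0,1)\ \ \exists\delta\in(0,\epsilon)\ \ \exists t':\ |t'-t|<\epsilon,\ E(\rho,t',\delta)\le\delta^b\big\}$$

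is definable. By Lemma 3.2 and $b<\gamma$, it contains $(\rho,t(H_\rho))$ for every $\rho\in I$.

Let $l(t)=\int(t\cdot G)\cdot\nabla\zeta\,dx$, a linear function of $t$. If $l(t)\ne\kappa(\rho)$, Lemma 3.3 applies to the fields $H_\rho-t'\cdot G$ with $t'$ near $t$. It gives $E(\rho,t',\delta)\ge c\delta^\beta>\delta^b$ for all such $t'$ and all small $\delta$. Thus $(\rho,t)\notin X$.

Hence the image of $X$ under $(\rho,t)\mapsto(\rho,l(t))$ is exactly the graph of $\kappa$. □

**3.3. Loads that preserve the Galerkin solution.** Loads that the finite element space does not see are also used in [16]. We need the following kind.

**Definition 3.** A *probe* is a bounded field $G$, supported in a triangulated closed polygon $P$, with two properties:

- (i) $\int G\cdot\nabla w\,dx=0$ for every continuous $w$ that is affine on each triangle of $P$.
- (ii) There are linearly independent vectors $\mathbf a,\mathbf b$ such that $\int G\cdot\nabla w\,dx=\partial_{\mathbf a}\partial_{\mathbf b}w$ for every polynomial $w$ of degree at most two.

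A *copy* of $G$ of size $h$ at $x$ is the field $h^{-3}G((\cdot-x)/h)$.

A copy is a probe with the same $\mathbf a,\mathbf b$. By Taylor's formula, its action on a smooth $w$ tends to $\partial_{\mathbf a}\partial_{\mathbf b}w(x)$ as $h\to0$, locally uniformly in $x$.

**Lemma 3.4.** *Let the origin be a vertex of $\mathcal T_0$. Let $Z\not\equiv0$ be homogeneous of degree $-\lambda$, with $\operatorname{Re}\lambda>0$, and satisfy $LZ=0$ inside the triangles at the origin. Assume that $\zeta-\operatorname{Re}Z\in H^1$ near the origin. Assign a probe to each triangle of $\mathcal T_0$.*

*Then there are distinct points $x_0,\dots,x_m$ inside triangles of $\mathcal T_0$, with $x_0$ in a triangle at the origin, that have the following property. If $G_0,\dots,G_m$ are sufficiently small copies of the assigned probes, placed sufficiently near these points, then $G_1,\dots,G_m$ is a complete system. Moreover, for $H_\rho(x):=\rho^{-1}G_0(x/\rho)$, the function $\kappa$ is real analytic on $(0,1]$ and*

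$$\kappa(\rho)=\operatorname{Re}(c_0\rho^{-\lambda})+O(1)\quad\text{as }\rho\to0,\qquad c_0=\int G_0\cdot\nabla Z\,dx\ne0. \tag{3.5}$$

*Proof.* Inside a triangle, solutions of $Lw=0$ are real analytic. Suppose that also $\partial_{\mathbf a}\partial_{\mathbf b}w=0$ there. In coordinates along $\mathbf a$ and $\mathbf b$, we have $w_{12}=0$ and $c_1w_{11}+c_2w_{22}=0$ with $c_1,c_2>0$. All third derivatives then vanish, so $w$ is a polynomial.

A nonzero polynomial is not homogeneous of degree $-\lambda$. Hence $\partial_{\mathbf a}\partial_{\mathbf b}Z(x_0)\ne0$ at some point $x_0$ inside a triangle $K$ at the origin. A piecewise polynomial element of $\mathcal Z$ belongs to $H_0^1(\Omega)$ and is therefore zero. Thus the functionals $w\mapsto\partial_{\mathbf a}\partial_{\mathbf b}w(x)$, $x\ne x_0$, span $\mathcal Z^*$. Choose $x_1,\dots,x_m$ that give a basis. Small copies near these points form a complete system, and a small copy near $x_0$ has $c_0\ne0$.

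For $0<\rho\le1$ the support of $H_\rho$ lies inside $K$. Hence

$$\kappa(\rho)=\rho\int G_0(x)\cdot(\nabla\zeta)(\rho x)\,dx$$

is analytic. By homogeneity, $\int H_\rho\cdot\nabla Z\,dx=c_0\rho^{-\lambda}$. The contribution of $\zeta-\operatorname{Re}Z$ is bounded, because $\|H_\rho\|_2$ does not depend on $\rho$. □

## 4. EXAMPLES

**4.1. Example 1: a spiral singularity.** By (3.3), we need $\nu$ close to $2$, that is, an exponent $\lambda$ with small real part. As in Kellogg's classical checkerboard example, this is achieved by alternating stiff and soft sectors. In addition, we use the anisotropy of $g''$ to make $\lambda$ nonreal.

Draw the rays with polar angles $\phi_0=0$, $\phi_1=\pi/8$, $\phi_2=\pi/4$, $\phi_3=\pi/2$, and their rotations by multiples of $\pi/2$. They bound twelve sectors. For $0<\varepsilon<1$, let $\psi$ be the continuous function that is linear on each sector, equals $|x|$ on the four diagonal rays, and equals $\varepsilon|x|$ on the other eight.

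**Lemma 4.1.** *Let $A=g''(\nabla\psi)$. For small $\varepsilon$, the equation $\operatorname{div}(A\nabla Z)=0$ has a distributional solution $Z\not\equiv0$ in $\mathbb R^2$ that is homogeneous of degree $-\lambda$ and locally Lipschitz away from the origin. Here $\operatorname{Re}\lambda>0$, $\operatorname{Im}\lambda\ne0$, and $\lambda\to0$ as $\varepsilon\to0$.*

*Proof.* With $\xi=\nabla\psi$ and $\hat\xi=\xi/|\xi|$, we have $A=|\xi|^{\alpha-2}(I+(\alpha-2)\hat\xi\otimes\hat\xi)$. Its polar components are $\pi/2$-periodic in $\phi$. Put

$$d=\sqrt{\det A},\qquad B(\phi)=\int_0^\phi\frac{A_{r\phi}}{A_{\phi\phi}}\,d\phi',\qquad\tau=B(\pi/2).$$

The substitution $Z=r^{-\lambda}e^{\lambda B(\phi)}\Phi(\phi)$ reduces the equation away from the origin to

$$(A_{\phi\phi}\Phi')'+\lambda^2d^2A_{\phi\phi}^{-1}\Phi=0, \tag{4.1}$$

with $\Phi$ and $A_{\phi\phi}\Phi'$ continuous.

On the sector $(\phi_j,\phi_{j+1})$, $j=0,1,2$, the function $d$ has a constant value $d_j$. Let $\omega_j$ be the integral of $d_j/A_{\phi\phi}$ over this interval, and write $c_j=\cos\lambda\omega_j$, $s_j=\sin\lambda\omega_j$. The vector $(\Phi,A_{\phi\phi}\Phi')$ is carried across the sector by the matrix

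$$\begin{pmatrix}c_j&s_j/(\lambda d_j)\\-\lambda d_js_j&c_j\end{pmatrix}.$$

The product of the three matrices has determinant one and trace

$$\Delta(\lambda)=2c_0c_1c_2-\sum_{j<k}\Big(\frac{d_j}{d_k}+\frac{d_k}{d_j}\Big)s_js_kc_l,\qquad\{j,k,l\}=\{0,1,2\}.$$

We look for $Z$ that is multiplied by $i$ under rotation through $\pi/2$. Such a function is single valued. It exists if $ie^{-\lambda\tau}$ is an eigenvalue of the product, that is, if

$$\Delta(\lambda)+2i\sinh(\lambda\tau)=0. \tag{4.2}$$

Let $\varepsilon\to0$. On sector $0$, the gradient $\xi$ is $\varepsilon$ times a fixed vector along the bisector. So $d_0\to0$, while $\omega_0>0$ is fixed. On sectors $1$ and $2$, $\xi$ tends to nonzero vectors orthogonal to the rays $\phi_1$ and $\phi_3$, respectively. So $d_1,d_2,\omega_1,\omega_2$ have positive limits.

Within each sector, $A_{\phi\phi}'=-2A_{r\phi}$. Therefore

$$\tau=\frac12\sum_{j=0}^2\log\frac{A_{\phi\phi}(\phi_j+)}{A_{\phi\phi}(\phi_{j+1}-)}\ \longrightarrow\ \frac12\log\frac{1+(\alpha-2)\cos^2(\pi/4)}{1+(\alpha-2)\cos^2(\pi/8)}\ne0 .$$

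Put $\lambda=z\sqrt{d_0}$. The left side of (4.2) is entire in $z$ and converges locally uniformly to $2-az^2$, where $a=\lim\omega_0(d_1\omega_1+d_2\omega_2)>0$. By Hurwitz's theorem it has a root tending to $\sqrt{2/a}$. The corresponding $\lambda$ has positive real part and tends to zero. It is not real, since for real $\lambda\ne0$ the imaginary part of the left side of (4.2) is $2\sinh(\lambda\tau)\ne0$.

Finally, $Z\in W^{1,1}_{\rm loc}(\mathbb R^2)$ once $\operatorname{Re}\lambda<1$. The distribution $\operatorname{div}(A\nabla Z)$ is supported at the origin and is homogeneous of the nonreal degree $-\lambda-2$. Hence it vanishes. □

We can now prove the main result.

**Theorem 4.1.** *Let $\Omega=(-1,1)^2$. There is an absolute constant $\omega_*>0$ such that, for all $\alpha>2$ and $\gamma>2/\alpha$, some $N=N(\alpha,\gamma)$ has the following properties.*

- (i) *No tame estimator has order $\gamma$ on the triangulations with at most $N$ elements.*
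- (ii) *No semialgebraic estimator has order $\gamma$ on the triangulations with at most $N$ elements and all angles at least $\omega_*$.*

*Proof.* The twelve rays cut $[-\frac12,\frac12]^2$ into twelve triangles and the rest of $\Omega$ into twelve trapezoids. Splitting each trapezoid by a diagonal gives a triangulation $\mathcal T_0$. Let $\omega_*$ be half its minimal angle.

Let $v\in P_1(\mathcal T_0)\cap V$ equal $1-\psi$ on the inner square. It is positive at all interior vertices, and each outer triangle has both an interior and a boundary vertex. So $\nabla v\ne0$ on every triangle. As $g''$ is even, $A=g''(\nabla\psi)$ on the inner square.

Since $2-2/\alpha^*=2/\alpha<\gamma$, Lemma 4.1 allows us to fix $\varepsilon$ and $\nu$ so that

$$\alpha^*<\nu<\frac2{1+\operatorname{Re}\lambda},\qquad\beta=2-\frac\nu{\alpha^*}<\gamma .$$

Let $\chi$ be a smooth cutoff, supported in the inner square and equal to one near the origin. Then $L(\chi\operatorname{Re}Z)\in H^{-1}(\Omega)$. Hence there is $\zeta_0\in H_0^1(\Omega)$ such that $\zeta=\chi\operatorname{Re}Z+\zeta_0$ satisfies $L\zeta=0$. This function lies in $W_0^{1,\nu}(\Omega)$, and therefore in $\mathcal Z$.

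Let two triangles $T_\pm$ form a parallelogram, and let $\mathbf a$ be the vector of their common edge. The field equal to $\pm\mathbf a/|T_\pm|$ on $T_\pm$ acts on $w$ as the difference of the means of $\partial_{\mathbf a}w$ over $T_+$ and $T_-$. It is thus a probe, with $\mathbf b$ the difference of the centroids.

Let $\mathcal T^n$ be the uniform subdivision of each $K\in\mathcal T_0$ into $n^2$ triangles. The pairs of elements in $K$ whose common edge is parallel to a fixed side of $K$ carry copies of one such probe. For large $n$, Lemma 3.4 therefore provides piecewise constant probes $G_0,\dots,G_m$ on $\mathcal T^n$. Their supports $P_0,\dots,P_m$ are disjoint and lie inside triangles of $\mathcal T_0$. Since $\operatorname{Re}\lambda>0$ and $\operatorname{Im}\lambda\ne0$, (3.5) shows that

$$\kappa\ \text{ takes both signs on every interval }(0,\rho_0). \tag{4.3}$$

Call a family of triangulations $\mathcal T_\rho$, $\rho\in I$, *admissible* if it has fixed connectivity, its vertices depend affinely on $\rho$, and each $\mathcal T_\rho$ refines $\mathcal T_0$ and has the triangles of $\rho P_0,P_1,\dots,P_m$ among its elements. For such a family,

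$$\big(\mathcal T_\rho,\ g'(\nabla v)+\delta(H_\rho-t\cdot G),\ v\big) \tag{4.4}$$

is a Galerkin instance by Definition 3(i), and it depends semialgebraically on $(\rho,t,\delta)$. If a tame estimator has order $\gamma$ on the family, its value at (4.4) satisfies the hypotheses of Theorem 3.1. Then $\kappa$ is definable on $I$ in the same structure as the estimator. It remains to choose the families. They will not depend on the estimator, and we take for $N$ the larger of their element counts.

(i) For small $\rho$, the set $\rho P_0$ is disjoint from $P_1,\dots,P_m$. The edges of $\mathcal T_0$ and of the probe triangles can be completed to a triangulation without new vertices. Only finitely many connectivities are possible, and each is valid for a semialgebraic set of $\rho$. So one of them gives an admissible family on an interval $I=(0,\rho_0)$. If $\kappa$ were definable on $I$, its sign would be constant near zero. This contradicts (4.3).

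(ii) In $\mathcal T^n$, multiply the four vertices of $P_0$ by $\rho$. For $\rho$ in a short interval $I=(\rho_1,1)$, this gives an admissible family with all angles at least $\omega_*$. If $\kappa$ were semialgebraic on $I$, a nonzero polynomial $\Pi$ would satisfy $\Pi(\rho,\kappa(\rho))=0$ on $I$. By analyticity, the identity would hold on $(0,1]$. Since $\kappa\not\equiv0$, we may divide $\Pi$ by a power of its second variable and assume that $\Pi(\cdot,0)\not\equiv0$. Then $\kappa$ has finitely many zeros, again contradicting (4.3). □

**4.2. Example 2: volume loads.** The loads of Example 1 are concentrated on edges. For $\alpha>4$, a loss of order also occurs with bounded volume loads. Consider the problem

$$\inf_{w\in x_1+V}\int_\Omega\big(g(\nabla w)-fw\big)\,dx,\qquad f\in P_0(\mathcal T), \tag{4.5}$$

where $x_1$ now denotes the first coordinate. We apply Definitions 1 and 2 with $f$ in place of $\sigma$ and with $v\in P_1(\mathcal T)\cap(x_1+V)$.

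**Theorem 4.2.** *Let $\alpha>4$ and $\gamma>(2\alpha+4)/(3\alpha)$, which includes $\gamma=1$. There are a polygon $\Omega$ and a number $N$ such that no semialgebraic estimator for (4.5) has order $\gamma$ on the triangulations of $\Omega$ with at most $N$ elements.*

*Proof.* Take $v=x_1$, so that $A=\operatorname{diag}(\alpha-1,1)$. We have $\alpha^*<4/3$ and $2-4/(3\alpha^*)=(2\alpha+4)/(3\alpha)$. Hence we can choose an irrational $\lambda>1/2$, close to $1/2$, and $\nu\in(\alpha^*,2/(1+\lambda))$ with $\beta<\gamma$.

Let $\Omega=A^{1/2}\Omega'$, where the polygon $\Omega'$ coincides near the origin with the sector $0<\phi<\pi/\lambda$. Let $Z$ be the function $r^{-\lambda}\sin\lambda\phi$ composed with $A^{-1/2}$. It vanishes on the two sides at the origin. As before, a cutoff and a correction in $H_0^1(\Omega)$ give $\zeta\in\mathcal Z\cap W_0^{1,\nu}(\Omega)$ with $\zeta-Z\in H^1$ near the origin.

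Cut a square with axis-parallel sides, centered at zero, by both diagonals, and let $f=\operatorname{sign}(|x_1|-|x_2|)$ on it. This function is orthogonal to the five nodal basis functions. For quadratic $w$, the integral $\int fw\,dx$ is a positive multiple of $(\partial_1-\partial_2)(\partial_1+\partial_2)w$. As $f$ has mean zero, $f=-\operatorname{div}G$ for a lowest order Raviart–Thomas field $G$ with zero normal trace on the square. Thus $G$ is a probe.

Apply Lemma 3.4 with this probe on any triangulation $\mathcal T_0$ of $\Omega$, and construct an admissible family on $(0,\rho_0)$ as in Theorem 4.1(i). Since $g'(\nabla v)$ is constant, the fields in (4.4) represent piecewise constant volume loads, which depend semialgebraically on $(\rho,t,\delta)$. By Theorem 3.1, a semialgebraic estimator of order $\gamma$ would make $\kappa$ semialgebraic on $(0,\rho_0)$.

But $\kappa(\rho)\sim c_0\rho^{-\lambda}$ by (3.5), with $c_0\ne0$ real and $\lambda$ irrational. The leading exponent of a semialgebraic function is rational by Puiseux's theorem. This is a contradiction. □

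## 5. CONNECTION WITH OTHER METHODS

**5.1. Residual, averaging and equilibration methods.** By (2.1), on bounded sets the residual $\mathcal R(v)=J'(v)$ satisfies

$$c\|e\|_V^{\alpha-1}\le\|\mathcal R(v)\|_{V^*}\le C\|e\|_V .$$

This gives residual bounds the order $1/(\alpha-1)$. Equilibration as in (2.4) raises the order to $2/\alpha$. In [18], residual, averaging and equilibration methods arise from different operators that post-process the flux, and the choice of this operator is left free. Theorem 4.1 shows that no choice leading to a tame estimator raises the order further. Replacing the majorant by another tame expression does not help either.

**5.2. Methods based on refinement.** Tameness cannot be omitted from Theorem 4.1. Let $u_n$ be the Galerkin solution on the $n$th uniform refinement of $\mathcal T$, and let $\mathcal M_n$ be its majorant. Then $u_n\to u$ in $V$, and $\mathcal M_n\to0$ by Theorem 2.1. If $v=u$, then $u_n=v$ and $\mathcal M_n=0$. So in all cases there is a first $n$ with $\mathcal M_n\le\frac12\|u_n-v\|_V$, and for this $n$

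$$\|e\|_V\le\|u_n-v\|_V+\mathcal M_n\le3\|e\|_V .$$

This estimator has order one. By Theorem 4.1, its work cannot be bounded by any function of the number of elements. The same holds for every procedure of order greater than $2/\alpha$ built from the steps listed in subsection 2.2.

**5.3. Concluding remarks.** The obstruction concerns the norm of $V$ and is consistent with the two-sided quasi-norm estimates of [3, 6, 8, 17]. It is absent for $\alpha=2$, where the hypercircle method is efficient.

We have not treated $1<\alpha<2$. Our results determine the best power in (1.2), but do not exclude improvements by factors that decay more slowly than every power. It also remains open whether Theorem 4.1(i) holds for all tame estimators under a fixed minimal angle condition.
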